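# When Does Dynamic Combination of Autoregressions Improve on Quantization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic combination of models averages $N$ local autoregressions, using as weights the transition probabilities of an $N$-level discretization of the series. We ask how much this gains over averaging $N$ constants as $N\to\infty$. We consider nonlinear autoregressions with Gaussian innovations and a real-analytic mean function, exact transition probabilities, and the best attainable mean squared error on a compact set of lagged values. The coefficients are either unrestricted, under a non-resonance condition, or confined to a box of size between $\exp(\sqrt N)$ and $\exp(o(N))$.

Unless the mean function is of single-index form, the gain vanishes: the two errors are asymptotically equal, of order $N^{-2}$, and the combined autoregressive coefficients tend to zero in probability. For single-index means we compute the limiting ratio of the errors, which is zero exactly when the link is monotone on the relevant range. We also find the exact asymptotic error when each lag is centred at its discretization cell. This adds no parameter, and it gives a strict gain whenever the mean is strictly monotone in some lag. The error asymptotics carry over to local ARCH models.

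Heading: Dynamic combination under fine discretization

## 1 Introduction

A real-valued time series $\{Y_t\}$ can be predicted by discretizing it to $X_t\in\{0,\dots,N-1\}$, computing the probabilities $P_{t,x}$ of $X_t=x$ given the discretized past, and averaging $N$ constants with these weights. This is the quantized variable length Markov chain (VLMC) of Bühlmann (1999). Bühlmann and Ferrari (2003) replace the constants by local models. Their main example is the dynamic combination of autoregressions (DC-AR),

$$\sum_{x=0}^{N-1}\Big(\phi_{x,0}+\sum_{j=1}^p\phi_{x,j}Y_{t-j}\Big)P_{t,x}.\tag{1.1}$$

They prove that least squares converges to the best parameter for fixed $N$, and they indicate that the remaining approximation error tends to zero as $N\to\infty$. The latter holds already with constants. We ask what the local autoregressions add.

By analogy with piecewise constant and piecewise linear approximation, one expects the mean squared error to fall from order $N^{-2}$ to order $N^{-4}$. We show that typically not even the constant in front of $N^{-2}$ improves.

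The reason is that $x$ in (1.1) labels the cell of the *next* observation. Let $Z=(Y_{t-1},\dots,Y_{t-p})$, and let $\mu(Z)$ be the conditional mean in a model with additive noise. Each weight is then a cell average of a function of $\mu(Z)$, so that (1.1) is roughly

$$A(\mu(Z))+B(\mu(Z))\cdot Z.\tag{1.2}$$

If this is to equal $\mu(Z)$, then $B(u)\cdot z$ must be constant on the level set $\{\mu=u\}$. A curved level set forces $B(u)=0$.

This argument is only heuristic. The weights are nearly collinear, so that $A$ and $B$ can be very large and can oscillate on the scale of one cell. Section 4.2 gives an example where the conclusion fails for this reason. Our main work is to control such oscillations without bounding the coefficients. We combine the Turán–Nazarov inequality (Nazarov, 1993) with the spectral theorem of Schwartz (1947). From Donnelly and Fefferman (1988) we borrow the idea that an analytic function with growth exponent $m$ is well behaved at scale $1/m$ on most of its domain.

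The error constant for the quantized VLMC is the functional quantization formula of Misra, Goyal and Varshney (2011), which extends that of Bennett (1948). We claim no novelty for it. Approximation theory for mixtures of experts, such as Jiang and Tanner (1999) or He et al. (2026), treats gating functions that can be tuned to the target. The weights in (1.1) are instead dictated by the law of the process. Papageorgiou and Kontoyiannis (2023) attach an autoregression to each context of the discretized *past*, which avoids (1.2) but needs up to $N^p$ local models at depth $p$. That slices of a response see the regressors only through an index is familiar from Li (1991). Estimation of the weights is studied by Bühlmann and Wyner (1999) and Belloni and Oliveira (2017); here they are taken as known. We know of no earlier rate or lower bound for the approximation error of (1.1).

## 2 Discretization and combined predictors

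### 2.1 The process and its mixture weights

Fix $t$ and write $Z=(Y_{t-1},\dots,Y_{t-p})$. We make two standing assumptions.

**(A1)** The process is strictly stationary with $\mathbb E Y_t^2<\infty$, and $Y_t=\mu(Z)+\sigma\varepsilon_t$ with $\sigma>0$. The $\varepsilon_t$ are i.i.d. $\mathcal N(0,1)$, with $\varepsilon_t$ independent of $\{Y_s:s<t\}$. The function $\mu$ is real-analytic on $\mathbb R^p$ and not constant. It need not depend on every lag.

**(A2)** $X_t=x$ if $a_x<Y_t\le a_{x+1}$, where $a_x=\Lambda^{-1}(x/N)$. The distribution function $\Lambda$ has a positive real-analytic density $\lambda$ with finite first moment.

The balanced discretizer of Bühlmann and Ferrari takes for $\lambda$ the density of $Y_t$. This is a Gaussian convolution and satisfies (A2).

The weights are $P_{t,x}=\mathbb P[X_t=x\mid\mathcal G_N]$, where $\mathcal G_N$ is any sigma-algebra with

$$\sigma(X_{t-1},\dots,X_{t-p})\subset\mathcal G_N\subset\sigma(X_s;\,s<t).$$

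This covers the entire discretized past, and also every context tree whose contexts have length at least $p$.

### 2.2 Three predictors

Let $\bar Y_s=\Lambda^{-1}((X_s+\frac12)/N)$ be the centre of the cell of $Y_s$, and put $\bar Z=(\bar Y_{t-1},\dots,\bar Y_{t-p})$. With $\phi_x=(\phi_{x,1},\dots,\phi_{x,p})$, we compare

$$\text{Q: }\sum_x\phi_{x,0}P_{t,x},\qquad \text{AR: }\sum_x(\phi_{x,0}+\phi_x\cdot Z)P_{t,x},\qquad \text{C: }\sum_x\big(\phi_{x,0}+\phi_x\cdot(Z-\bar Z)\big)P_{t,x}.$$

The first is the quantized VLMC and the second is (1.1). The third is a centred variant that we propose. We call $b_N=\sum_x\phi_xP_{t,x}$ the *combined slope*.

Let $K$ be a compact cube with nonempty interior. Write $\mathbb P_K$ and $\mathbb E_K$ for probability and expectation given $Z\in K$. For each of the three predictors, take the infimum of $\mathbb E_K[(\text{predictor}-\mu(Z))^2]$ over the admissible coefficients. We denote these errors by $R_N^{Q}$, $R_N^{AR}$ and $R_N^{C}$. Their limits will involve

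$$\|b\|_z^2=\sum_{j=1}^p\frac{b_j^2}{12\lambda(z_j)^2},\qquad d_j(z)=\frac{\partial_j\mu(z)}{\lambda(z_j)}.$$

The vector $d=(d_1,\dots,d_p)$ is the gradient of $\mu$ in the coordinates $\Lambda(z_j)$.

### 2.3 Admissible coefficients

Either of the following conditions will do.

**(C1)** All real coefficients are admissible. For each $j$ with $\partial_j\mu\not\equiv0$, the vectors $\nabla d_j$ and $\nabla\mu$ are linearly independent at some point.

**(C2)** The admissible coefficients are those in $[-\kappa_N,\kappa_N]$, where $\exp(\sqrt N)\le\kappa_N=\exp(o(N))$.

We call the second part of (C1) *non-resonance*. It can fail only if $\mu$ is locally of the form $G(\Lambda(z_j)+c(z))$ for some $j$, with $c$ free of $z_j$. For $p\ge2$ this is a special coincidence between process and discretizer. For $p=1$ non-resonance always fails, and one has to use (C2).

## 3 Theoretical properties under fine discretization

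In sections 3.1–3.3 we assume (A1), (A2), and one of (C1), (C2). All limits are for $N\to\infty$. Proofs are given in Appendix B.

### 3.1 Collapse of the local models

The first result holds for any finite-dimensional linear family of local models, such as polynomials or additive splines with fixed knots. Let $\psi=(1,\psi_1,\dots,\psi_k)$ be a vector of continuous functions on $\mathbb R^p$.

**Definition 3.1** A level $u$ is *rigid* for $\psi$ if no nontrivial linear combination of the components of $\psi$ vanishes on $L_u=\{z\in\operatorname{int}K:\mu(z)=u\}$.

For local autoregressions $\psi(z)=(1,z)$, and $u$ is rigid if $L_u$ lies in no hyperplane.

**Theorem 3.1** *Let $\theta_{N,x}\in\mathbb R^{k+1}$ be admissible coefficients and put $\beta_N=\sum_x\theta_{N,x}P_{t,x}$. Suppose that $\beta_N\cdot\psi(Z)\to\mu(Z)$ in $\mathbb P_K$-probability. Then*

$$\big(\beta_N-(\mu(Z),0,\dots,0)\big)\mathbf 1_{[\mu(Z)\text{ rigid}]}\to0\quad\text{in }\mathbb P_K\text{-probability}.$$

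No rate is assumed. On rigid levels, consistency alone forces the non-constant parts of the local models to cancel in the combination.

### 3.2 Local autoregressions

We say that $\mu$ is *single-index* if $\mu(z)=g(\xi\cdot z)$ for some $g$ and $\xi\neq0$. In that case we put $I=\{\xi\cdot z:z\in K\}$.

**Theorem 3.2**

*(a) $N^2R_N^Q\to\mathbb E_K\|\nabla\mu(Z)\|_Z^2\in(0,\infty)$.*

*(b) If $\mu$ is not single-index, then $R_N^{AR}/R_N^Q\to1$.*

*(c) If $\mu$ is single-index, let $W$ be the set of levels with at least two preimages under $g$ in $I$. Then*

$$N^2R_N^{AR}\to\mathbb E_K\big[\|\nabla\mu(Z)\|_Z^2\,\mathbf 1_{[\mu(Z)\in W]}\big].$$

*The limit is zero if and only if $g$ is monotone on $I$. If $g$ is not affine and $g'$ has no zero in $I$, then $R_N^{AR}\asymp N^{-4}$.*

The next statement concerns the parameter $\theta_*$ that minimizes the ordinary mean squared prediction error of (1.1) over the admissible coefficients, with no restriction to $K$. This is the target of least squares in Bühlmann and Ferrari (2003, Theorem 3.1).

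**Corollary 3.1** *Suppose that $\mu$ is not single-index.*

*(a) The combined slope of $\theta_*$ tends to zero in probability.*

*(b) If $\mu$ is Lipschitz and $\{N^2(Y_t-\bar Y_t)^2\}_N$ is uniformly integrable, then $R_N^{AR}/R_N^Q\to1$ also holds with $K$ replaced by $\mathbb R^p$.*

The integrability condition asks that the discretizer resolve the tails. It holds if $\lambda$ is a Student density with $\nu>1$ degrees of freedom and $\mathbb E|Y_t|^{2\nu+2}<\infty$, because then $N|Y_t-\bar Y_t|\le C(1+|Y_t|)^{\nu+1}$. We do not claim (b) for the balanced discretizer, whose outer cells can dominate the error.

### 3.3 Centred local autoregressions

In (1.2), the intercept has to cancel $B(\mu(Z))\cdot Z$, which it cannot do. Centring removes this need.

**Theorem 3.3** *With the infimum taken over measurable $B:\mathbb R\to\mathbb R^p$,*

$$N^2R_N^C\to\inf_B\ \mathbb E_K\big\|\nabla\mu(Z)-B(\mu(Z))\big\|_Z^2.$$

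*The limit is strictly smaller than that of $N^2R_N^Q$ if $\mu$ is strictly monotone in some lag on $K$. It is zero if and only if $\mu$ is single-index with $g$ monotone on $I$.*

Thus the centred predictor removes the part of the gradient that is explained by the level of $\mu$. It has as many parameters as (1.1) and is still linear in them.

### 3.4 Conditional variance models

Let $\{Y_t\}$ be strictly stationary with $Y_t=\sigma_t\varepsilon_t$ and $\sigma_t^2=\mu(Y_{t-1}^2,\dots,Y_{t-p}^2)$. Here $\varepsilon_t$ is as in (A1), and $\mu$ is non-constant, real-analytic on $\mathbb R^p$ and positive on $(0,\infty)^p$. Replace $Y$ by $Y^2$ in (A2) and in all predictors, with $\lambda$ a density on $(0,\infty)$ and $K\subset(0,\infty)^p$. Then (1.1) combines local ARCH($p$) models, whose coefficients we allow to have either sign.

**Theorem 3.4** *In this setting, under (A2) and one of (C1), (C2), Theorems 3.1–3.3 hold unchanged.*

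## 4 Examples

### 4.1 An almost linear autoregression

Let $\mu(z)=0.4(z_1+z_2)+\delta\sin z_1\sin z_2$ with $0<|\delta|<0.1$. The recursion is contracting and has a stationary solution satisfying (A1). The Hessian has rank two at the origin, so $\mu$ is not single-index.

Condition (C1) holds for every $\lambda$ in (A2). Indeed, each level set is a connected curve along which $z_j$ runs through $\mathbb R$. Since $d_j\ge0.3/\lambda(z_j)$, the function $d_j$ is unbounded on this curve and hence not constant. Taking $B\equiv(0.4,0.4)$ in Theorem 3.3, we obtain for unrestricted coefficients

$$\lim\frac{R_N^{AR}}{R_N^Q}=1,\qquad\lim\frac{R_N^C}{R_N^Q}\le\frac{\delta^2}{(0.4-|\delta|)^2}.$$

For $\delta=0$, DC-AR is exact for every $N$. An arbitrarily small nonlinearity therefore removes its entire asymptotic advantage. For $\delta=0.04$, centring reduces the limiting error by a factor of at least 81.

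### 4.2 A resonant case

One cannot drop both non-resonance and the bound on the coefficients.

**Proposition 4.1** *Let $p=1$, $K=[-1,1]$ and $\mathcal G_N=\sigma(X_{t-1})$, and fix $\lambda$ as in (A2). Let $\mu_\tau(y)=(1-\tau)\tanh y+\tau\cos y$. For all but countably many $\tau$, unrestricted coefficients give $R_N^{AR}=O(N^{-4})$.*

For $\tau\in[\frac12,1]$ the function $\mu_\tau$ is not monotone on $K$. Under (C2), its error is therefore of exact order $N^{-2}$ by Theorem 3.2(c).

## 5 Conclusions

For the Gaussian analytic models considered here, and under (C1) or (C2), the benefit of dynamic combination at fine resolution is decided by the level sets of the mean function. If they are curved, the combined slope vanishes and the error on compact sets is asymptotically that of the quantized VLMC. A better order is obtained exactly for monotone single-index means. Centring the lags improves the constant for a much larger class.

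These are statements about approximation error with exact weights. They do not conflict with gains observed at small $N$, where (1.1) profits from containing the linear autoregression. We have not studied estimated weights with $N$ growing with the sample size, non-Gaussian innovations, or local GARCH models with feedback.

## Appendix A: The span of the mixture weights

Besides textbook facts, we use three published results. Below, $|E|$ is Lebesgue measure and $c_0$ is an absolute constant.

**(F1)** (Nazarov, 1993.) If $f(s)=\sum_{i=1}^nc_ie^{\omega_is}$ with $c_i,\omega_i\in\mathbb C$, and $E\subset J$ are real intervals, then
$$\sup_J|f|\le e^{|J|\max_i|\operatorname{Re}\omega_i|}\,(c_0|J|/|E|)^{n-1}\sup_E|f|.$$

**(F2)** (Borwein and Erdélyi, 1995, section 7.2.) A complex polynomial $Q$ of degree $n$ satisfies $|\{u\in\mathbb R:|Q'(u)/Q(u)|>y\}|\le c_0n/y$ for all $y>0$.

**(F3)** (Schwartz, 1947.) Give $C(\mathbb R;\mathbb C)$ the topology of locally uniform convergence. Every nonzero closed translation-invariant subspace contains $s\mapsto e^{i\omega s}$ for some $\omega\in\mathbb C$.

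For $\theta\in\mathbb R^N$, conditioning first on the whole past gives

$$\sum_x\theta_xP_{t,x}=\mathbb E[h(\mu(Z))\mid\mathcal G_N],\qquad h(u)=\theta_0+\sum_{x=1}^{N-1}(\theta_x-\theta_{x-1})\Phi\Big(\frac{u-a_x}{\sigma}\Big).\tag{A.1}$$

Let $\mathcal H_N$ be the space of these functions $h$. Differentiation yields

$$h'(u)=w(u)f(\eta(u)),\qquad f(\zeta)=\sum_{x=1}^{N-1}(\theta_x-\theta_{x-1})\,r(a_x)\,e^{a_x\zeta},\tag{A.2}$$

with $w(u)=(2\pi\sigma^2)^{-1/2}e^{-u^2/2\sigma^2}$, $r(a)=e^{-a^2/2\sigma^2}$ and $\eta(u)=u/\sigma^2$. Since $\lambda$ has a first moment, $\max_{1\le x<N}|a_x|=o(N)$.

We call a sequence $h_N\in\mathcal H_N$ *allowed* if (C1) holds, or if its coefficients are $\exp(o(N))$. Under (C1) we use the arguments marked (C1) below, and otherwise those marked (C2).

**Lemma A.1** *Let $A$ be infinitely differentiable near a compact interval $J$. There are $h_N\in\mathcal H_N$, with coefficients at most $\exp(\sqrt N)$ in modulus for large $N$, such that $\sup_J|h_N-A|=O(N^{-2})$.*

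*Proof.* Let $n=\lfloor N^{1/4}\rfloor$ and $M=\lfloor N^{1/3}\rfloor$. By Jackson's theorem, $(A'/w)\circ\eta^{-1}$ is approximated on $\eta(J)$ to within $O(N^{-2})$ by a polynomial of degree $n$. This polynomial is bounded on $\eta(J)$ uniformly in $N$, so its coefficients are at most $C^n$.

Choose $M$ thresholds $a_x$ in $[1,2]$. Their mutual distances are at least $c/N$. Let $\Pi_\zeta(a)=\sum_xe^{a_x\zeta}l_x(a)$ be the Lagrange interpolant of $a\mapsto e^{a\zeta}$ at these nodes. Hermite's remainder formula on the circle of radius 8 gives $|e^{a\zeta}-\Pi_\zeta(a)|\le C2^{-M}$ for complex $|a|\le1$ and $\zeta\in\eta(J)$. By Cauchy's inequality,

$$|\zeta^i-\Pi_\zeta^{(i)}(0)|\le C\,i!\,2^{-M},\qquad|l_x^{(i)}(0)|\le i!\,(CN)^M.$$

Replace each $\zeta^i$ in the polynomial by $\Pi_\zeta^{(i)}(0)$. This gives an exponential sum as in (A.2), with coefficients $\exp(O(N^{1/3}\log N))$. The additional error is at most $C^nn!\,2^{-M}=o(N^{-2})$. Finally multiply by $w$, integrate, and choose $\theta_0$ to match $A$ at one point. As $r$ is bounded below on $[1,2]$, the $\theta_x$ are again $\exp(O(N^{1/3}\log N))$. $\square$

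**Lemma A.2** *Let $f\not\equiv0$ be entire, with $\max_{|\zeta|\le17R}|f|\le e^m\max_{|\zeta|\le R}|f|$ for some $m\ge1$. For each $\epsilon>0$ there is a set $E$ with $|E|\le\epsilon$ such that*

$$|f(u+\zeta)|\le|f(u)|\exp(Cm|\zeta|+Cm^2|\zeta|^2)\qquad(u\in[-R,R]\setminus E,\ |\zeta|\le R).$$

*The constant $C$ depends only on $\epsilon$ and $R$.*

*Proof.* Let $|f|$ attain its maximum over $|\zeta|\le R$ at $\zeta_0$, and normalize so that $f(\zeta_0)=1$. Then $|f|\le e^m$ on $|\zeta-\zeta_0|\le16R$. By Jensen's formula, $f$ has $n\le m$ zeros $\zeta_1,\dots,\zeta_n$ in $|\zeta-\zeta_0|\le4R$. Write $f=Qf_1$ with $Q(\zeta)=\prod_i(\zeta-\zeta_i)/(\zeta_0-\zeta_i)$.

On $|\zeta-\zeta_0|=16R$ we have $|Q|\ge1$, so $|f_1|\le e^m$ inside this circle. Also $f_1(\zeta_0)=1$, and $f_1$ has no zero in $|\zeta-\zeta_0|\le4R$. The Borel–Carathéodory inequality gives $|(\log f_1)'|\le Cm$ on $|\zeta-\zeta_0|\le3R$, a disc that contains $|\zeta|\le2R$. Hence $|f_1(u+\zeta)|\le|f_1(u)|e^{Cm|\zeta|}$.

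The inequality $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$ gives

$$\Big|\frac{Q(u+\zeta)}{Q(u)}\Big|\le\exp\Big(|\zeta|\Big|\frac{Q'(u)}{Q(u)}\Big|+\frac{|\zeta|^2}2\sum_i|u-\zeta_i|^{-2}\Big).$$

By (F2), $|Q'/Q|\le2c_0m/\epsilon$ outside a set of measure $\epsilon/2$. Remove the intervals of radius $\epsilon/(8m)$ around the points $\operatorname{Re}\zeta_i$, whose total length is at most $\epsilon/4$. The integral of $\sum_i|u-\zeta_i|^{-2}$ over the rest of $\mathbb R$ is at most $16m^2/\epsilon$. So this sum is at most $64m^2/\epsilon^2$ outside a further set of measure $\epsilon/4$. $\square$

**Lemma A.3** *Let $h_N$ be a vector of allowed sequences. Put $\rho_N=1+|h_N(\mu(Z))|+|h_N'(\mu(Z))|/N$ and*

$$F_N(s)=h_N(\mu(Z)+s/N)/\rho_N.$$

*Under $\mathbb P_K$, the sequence $F_N$ is tight in $C^1(\mathbb R)$ with the topology of locally uniform convergence. In case (C2), every limit in law is almost surely affine.*

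*Proof.* Consider one component, with exponential sum $f_N$ in (A.2). If $f_N\equiv0$ there is nothing to prove. Choose $R$ with $\eta(\mu(K))\subset(-R,R)$. Applying (F1) on each ray from the origin shows that Lemma A.2 holds with $m_N=CN$.

In case (C2) we have $\max_{|\zeta|\le17R}|f_N|\le e^{m_N}$ for some $1\le m_N=o(N)$. If $\max_{|\zeta|\le R}|f_N|\ge1$, Lemma A.2 holds with this $m_N$. If not, then $F_N'=O(1/N)$ on compact subsets of $\mathbb C$, which suffices.

Since $\nabla\mu\ne0$ almost everywhere, $\eta(\mu(Z))$ has a density. Given $\delta>0$, we can therefore choose $\epsilon$ so that, for every $N$, it avoids the exceptional set with probability at least $1-\delta$. Recall that $|F_N(0)|\le1$ and $|F_N'(0)|\le1$. On the event just described, uniformly for $s$ in compact subsets of $\mathbb C$,

$$|F_N'(s)|\le(1+o(1))\exp\big(C|s|m_N/N+C|s|^2m_N^2/N^2\big).$$

Cauchy's inequality bounds $F_N''$ on compact sets, which proves tightness. If $m_N=o(N)$, the right side tends to 1 on every disc. Cauchy's inequality on arbitrarily large discs then gives $F_N''\to0$ locally uniformly. $\square$

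For $d\in\mathbb R^p$, define the commuting averaging operators

$$T_dF(s)=\int_{[-1/2,1/2]^p}F(s+d\cdot v)\,dv.$$

**Lemma A.4** *For every continuous $F:\mathbb R\to\mathbb R^{k+1}$ there is a countable set $D(F)\subset\mathbb R\setminus\{0\}$ with the following property. If $c\in\mathbb R^{k+1}$, $c\cdot F\not\equiv0$ and $T_d(c\cdot F)\equiv0$, then $d_j\in D(F)$ for some $j$.*

*Proof.* Consider the functions $c\cdot F$ that are annihilated by some $T_d$. Their span has a finite basis of such functions, annihilated by $T_{d^{(1)}},\dots,T_{d^{(m)}}$ respectively. The product of these $m$ operators annihilates the whole span. Let $D(F)$ consist of the nonzero numbers that are rational multiples of an entry of some $d^{(i)}$.

Let $c\cdot F$ and $d$ be as in the statement. Both $T_d$ and the product annihilate the closed span of the translates of $c\cdot F$. By (F3), they annihilate a common exponential $e^{i\omega s}$. Now $T_d$ multiplies this exponential by $\prod_j\operatorname{sinc}(\omega d_j/2)$, where $\operatorname{sinc}y=\sin y/y$. So $\omega d_j\in2\pi\mathbb Z\setminus\{0\}$ for some $j$, and the same holds for an entry of some $d^{(i)}$. The ratio of these two entries is rational and nonzero. $\square$

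## Appendix B: Proofs

Probabilities refer to $\mathbb P_K$ unless stated otherwise, and $\Lambda$ acts on vectors coordinatewise.

**Position within the cell.** Put $U_N=N(\Lambda(Z)-\Lambda(\bar Z))\in[-\frac12,\frac12]^p$. Uniformly on $\{Z\in K\}$,

$$N(Z_j-\bar Z_j)=U_{N,j}/\lambda(Z_j)+O(1/N).\tag{B.1}$$

**Lemma B.1** *The total variation distance between the conditional law of $U_N$ given $\mathcal G_N$ and the uniform law tends to zero in probability.*

*Proof.* Given $\mathcal F=\sigma(Y_s;\,s<t-p)$, the vector $\Lambda(Z)$ has a positive continuous density. So the distance $\delta_N$ between the uniform law and the conditional law of $U_N$ given $\mathcal F$ and $\bar Z$ tends to zero almost surely. Since $\mathcal G_N\subset\mathcal F\vee\sigma(\bar Z)$, convexity bounds the distance in question by $\mathbb E[\delta_N\mid\mathcal G_N]$. This tends to zero in mean. $\square$

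**Level sets.** The conditional densities of $Z$ just used are bounded by a common constant. Hence $Z$ has a positive continuous density. By Sard's theorem and the co-area formula, almost every value $u$ of $\mu(Z)$ is a regular value. Moreover, the law $\nu_u$ of $Z$ given $\mu(Z)=u$ has a positive density with respect to surface measure on $L_u$.

**Lemma B.2** *(a) If $\mu$ is not single-index, only countably many $L_u$ contain a nonempty open piece of a hyperplane. In particular, $\mu(Z)$ is almost surely rigid for $(1,z)$.*

*(b) Under (C1), for almost every $u$, each $d_j$ is either identically zero or has no atoms under $\nu_u$. Moreover, $\{d(Z)\cdot\ell:\ell\in\mathbb Z^p\}$ is almost surely dense in $\mathbb R$.*

*Proof.* (a) If $\mu=u$ on an open piece of a hyperplane, then $\mu=u$ on the whole hyperplane by analyticity. Hyperplanes belonging to different levels are disjoint, hence parallel. Suppose there are uncountably many, and let $v$ be parallel to them. Then $\mu(z+v)-\mu(z)$ has uncountably many zeros on every transversal line, so it vanishes identically. Thus $\mu$ is single-index. The last assertion follows because a regular level set contained in a hyperplane is open in it.

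(b) If $\partial_j\mu\not\equiv0$, the analytic map $(\mu,d_j)$ has rank two almost everywhere. So $(\mu(Z),d_j(Z))$ has a density, which proves the first claim.

Suppose that all ratios of the nonzero functions $d_j$ were constant. Then the gradient of $\mu\circ\Lambda^{-1}$ would be parallel to a fixed vector $e$ on the convex set $(0,1)^p$. This gives $\mu=G(e\cdot\Lambda(z))$ and $d_j=e_jG'(e\cdot\Lambda(z))$, contrary to (C1). So some ratio $d_i/d_j$ is not constant. For rational $q$, the analytic function $d_i-qd_j$ then vanishes only on a null set. The ratio is therefore almost surely irrational. $\square$

**The key step.** For $\ell\in\mathbb Z^p$ and large $N$, let $Z^{(\ell)}=\Lambda^{-1}(\Lambda(Z)+\ell/N)$. Translation is continuous in $L^1$, so the law of $Z^{(\ell)}$ tends to that of $Z$ in total variation. At the point with position $v\in[-\frac12,\frac12]^p$ in the cell of $Z^{(\ell)}$, the function $\mu$ takes the value

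$$\mu(Z)+d(Z)\cdot(\ell+v-U_N)/N+O(N^{-2}).\tag{B.2}$$

**Lemma B.3** *Let $h_N$ be a vector of $k+1$ allowed sequences, and let $\beta_N=\mathbb E[h_N(\mu(Z))\mid\mathcal G_N]$. Suppose that $\beta_N\cdot\psi(Z)\to0$ in probability. Then, on the event that $\mu(Z)$ is rigid, $\beta_N\to0$ and $\rho_N\to1$ in probability.*

*Proof.* By Lemma A.3, it suffices to consider a subsequence along which $(Z,U_N,F_N)$ converges in law to some $(Z,U,F)$. The law of $Z$ does not depend on $N$, so the convergence extends to test functions with a bounded measurable factor depending on $Z$. Since $F_N$ is a function of $\mu(Z)$, it follows that

$$F\text{ and }Z\text{ are conditionally independent given }\mu(Z).\tag{B.3}$$

*Step 1.* Let $\bar h_N(z)$ be the average of $h_N\circ\mu$ over the cell of $z$, taken uniformly in the coordinates $\Lambda(z)$. Let $M_N(z)$ be one plus the supremum of $|h_N\circ\mu|$ over that cell. By Lemma B.1, $|\beta_N-\bar h_N(Z)|=o_P(1)M_N(Z)$. So the non-random functions $\Gamma_N=\psi\cdot\bar h_N/M_N$ satisfy $\Gamma_N(Z)\to0$ in probability. By convergence in total variation, $\Gamma_N(Z^{(\ell)})\to0$ in probability for every $\ell$.

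By (B.2) and the tightness of $F_N$, we have $M_N(Z^{(\ell)})/\rho_N=O_P(1)$ and

$$\bar h_N(Z^{(\ell)})/\rho_N=T_{d(Z)}F_N\big(d(Z)\cdot(\ell-U_N)\big)+o_P(1).$$

Passing to the limit, we obtain almost surely

$$T_{d(Z)}(\psi(Z)\cdot F)\big(d(Z)\cdot(\ell-U)\big)=0\qquad\text{for all }\ell\in\mathbb Z^p.\tag{B.4}$$

*Step 2.* We show that $\psi(Z)\cdot F\equiv0$ almost surely. In case (C2), this function is affine and is left unchanged by $T_{d(Z)}$. Since $d(Z)\ne0$, it has infinitely many zeros by (B.4), so it vanishes.

In case (C1), the points in (B.4) are dense, so $T_{d(Z)}(\psi(Z)\cdot F)\equiv0$. Condition on $\mu(Z)=u$ and on $F$. By (B.3), $Z$ then has the law $\nu_u$. By Lemma B.2(b), almost surely no $d_j(Z)$ lies in the countable set $D(F)$. Lemma A.4 gives the claim.

*Step 3.* Condition again on $\mu(Z)=u$ and on $F$. Step 2 gives $\psi(z)\cdot F\equiv0$ for $\nu_u$-almost every $z$, and by continuity for every $z\in L_u$. If $u$ is rigid, this means $F\equiv0$. Hence, on the rigid event, $F_N\to0$ in $C^1(\mathbb R)$ in probability. The identity

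$$1/\rho_N+|F_N(0)|+|F_N'(0)|=1$$

gives $\rho_N\to1$ there. Finally, $|\beta_N|\le\rho_N\sup_{|s|\le C}|F_N(s)|$ by (B.2), so $\beta_N\to0$. $\square$

**Proof of Theorem 3.1.** Represent $\beta_N$ by (A.1). By Lemma A.1, there are allowed $h_N^0$ converging to the identity uniformly near $\mu(K)$. Subtract $h_N^0$ from the first component and apply Lemma B.3. $\square$

**A lower bound for the error.** The error of each of the three predictors has the form $e_N=\alpha_N+b_N\cdot Z-\mu(Z)$, with $\alpha_N$ and $b_N$ both $\mathcal G_N$-measurable. Let $\Omega_N\in\mathcal G_N$ be the event that the cell of $Z$ lies in $K$. Then $\mathbb P_K[\Omega_N]\to1$ and

$$\mathbb E_Ke_N^2\ge\mathbb E_K[\mathbf 1_{\Omega_N}\operatorname{Var}(e_N\mid\mathcal G_N)].\tag{B.5}$$

By (B.1) and Lemma B.1, the conditional covariance matrix of $NZ$ equals $\operatorname{diag}(1/(12\lambda(Z_j)^2))+o_P(1)$. A Taylor expansion of $\mu$ at $\bar Z$ gives

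$$N\operatorname{Var}(e_N\mid\mathcal G_N)^{1/2}\ge(1-o_P(1))\,\|b_N-\nabla\mu(Z)\|_Z-o(1).\tag{B.6}$$

**An upper bound for the error.** Let $A$ and $B$ be smooth functions with

$$A(\mu(z))+B(\mu(z))\cdot z=\mu(z)\quad\text{near }K.\tag{B.7}$$

Choose the coefficients by applying Lemma A.1 to $A$ and to the components of $B$. Let $\pi_N$ be the conditional law of $Z$ given $\mathcal G_N$. Uniformly on $\{Z\in K\}$, the AR predictor has the error

$$\begin{aligned}e_N&=\int\big\{\mu(z)-\mu(Z)+B(\mu(z))\cdot(Z-z)\big\}\,\pi_N(dz)+O(N^{-2})\\&=\big(B(\mu(Z))-\nabla\mu(Z)\big)\cdot\big(Z-\mathbb E[Z\mid\mathcal G_N]\big)+O(N^{-2}).\end{aligned}\tag{B.8}$$

So $Ne_N$ is bounded, and (B.1) and Lemma B.1 yield

$$N^2\mathbb E_Ke_N^2\to\mathbb E_K\|B(\mu(Z))-\nabla\mu(Z)\|_Z^2.\tag{B.9}$$

**Proof of Theorem 3.2.** (a) For the lower bound, use (B.5), (B.6) and Fatou's lemma with $b_N=0$. For the upper bound, use (B.9) with $A(u)=u$ and $B=0$.

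(b) Choose coefficients whose error is within $N^{-3}$ of $R_N^{AR}$. Since $R_N^{AR}\le R_N^Q\to0$, Theorem 3.1 applies, and $b_N\to0$ on the rigid event. As in (a),

$$\liminf N^2R_N^{AR}\ge\mathbb E_K\big[\|\nabla\mu(Z)\|_Z^2\,\mathbf 1_{[\mu(Z)\text{ rigid}]}\big].\tag{B.10}$$

If $\mu$ is not single-index, the indicator equals one almost surely by Lemma B.2(a).

(c) The function $g$ is analytic and has finitely many critical points in $I$. For all but finitely many $u\in W$, the set $L_u$ contains open pieces of two parallel hyperplanes, so $u$ is rigid. The lower bound follows from (B.10).

Let $O$ be the open set of levels $u$ that have exactly one preimage $\gamma(u)$ in $I$, this preimage being interior and not critical. Then $O\cup W$ covers $\mu(K)$ up to finitely many points. For a smooth $\chi$ with compact support in $O$, put

$$B(u)=\chi(u)g'(\gamma(u))\,\xi,\qquad A(u)=u-\chi(u)g'(\gamma(u))\gamma(u).$$

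The values of $g$ at the endpoints of $I$ lie outside the support of $\chi$, so (B.7) holds. Also $B(\mu(Z))=\chi(\mu(Z))\nabla\mu(Z)$. Letting $\chi$ increase to $\mathbf 1_O$ in (B.9) gives the upper bound. If $g$ is monotone on $I$, then $W$ is empty. Otherwise $W$ contains an interval, and the limit is positive.

If $g'$ has no zero in $I$, then $g$ has a smooth inverse near $I$, and we may take $\chi=1$ near $g(I)$. Now (B.8) gives $e_N=O(N^{-2})$.

For the matching lower bound, note that on $\Omega_N$ any $e_N$ equals an affine function of $Z$ with $\mathcal G_N$-measurable coefficients, minus $\frac12(Z-\bar Z)^T\nabla^2\mu(\bar Z)(Z-\bar Z)$, plus $O(N^{-3})$. By (B.1) and Lemma B.1, $N^4\mathbb E[e_N^2\mid\mathcal G_N]$ is at least $\Delta(Z)-o_P(1)$. Here $\Delta(z)$ is the squared distance in $L^2([-\frac12,\frac12]^p)$ from the affine functions to

$$v\mapsto\tfrac12\sum_{i,j}\partial_{ij}\mu(z)\,\frac{v_iv_j}{\lambda(z_i)\lambda(z_j)}.$$

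If $g$ is not affine, $\Delta>0$ almost everywhere. Fatou's lemma completes the proof. $\square$

**Proof of Corollary 3.1.** Here all norms and expectations refer to $\mathbb P$.

(a) We have $\bar Z\to Z$ almost surely. Approximating $\mu$ by bounded continuous functions shows that $\mathbb E[Y_t\mid\mathcal G_N]=\mathbb E[\mu(Z)\mid\mathcal G_N]\to\mu(Z)$ in $L^2$. Take the Q predictor whose coefficients are the cell centres truncated at $\pm L$. Its $L^2$ distance from $\mu(Z)$ has upper limit at most $\|(|Y_t|-L)_+\|_2$. As $L$ is arbitrary, the predictor of $\theta_*$ tends to $\mu(Z)$ in $L^2$. Apply Theorem 3.1 and Lemma B.2(a) to every cube $K$.

(b) Take the untruncated centres as coefficients. The error is

$$\mathbb E[\bar Y_t-Y_t\mid\mathcal G_N]+\big(\mathbb E[\mu(Z)\mid\mathcal G_N]-\mu(Z)\big).$$

The variable $N(\bar Y_t-Y_t)\mathbf 1_{[|Y_t|\le L]}$ is bounded. Its conditional mean given the past tends to zero, because the conditional density of $Y_t$ is continuous. By uniform integrability, the first term is therefore $o(1/N)$ in $L^2$.

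The squared norm of the second term is at most $\mathbb E(\mu(Z)-\mu(\bar Z))^2$. By (B.1), the Lipschitz property and uniform integrability, $N^2$ times this bound tends to $\mathbb E\|\nabla\mu(Z)\|_Z^2<\infty$. Theorem 3.2(b), with $K$ increasing to $\mathbb R^p$, gives the same number as a lower bound for the AR predictor. $\square$

**Proof of Theorem 3.3.** *Upper bound.* Apply Lemma A.1 to $A(u)=u$ and to any smooth $B$. The centred predictor has the error

$$e_N=\big(B(\mu(Z))-\nabla\mu(Z)\big)\cdot(Z-\bar Z)+\nabla\mu(Z)\cdot\big(\mathbb E[Z\mid\mathcal G_N]-\bar Z\big)+O(N^{-2}).$$

By Lemma B.1, $N$ times the second term is bounded and tends to zero in probability. So (B.9) holds again. Smooth functions are dense in $L^2$ of the law of $\mu(Z)$, which gives the upper bound.

*Lower bound.* Suppose that $N^2\mathbb E_Ke_N^2\to L<\infty$ along a subsequence. Write $b_N=\mathbb E[h_N(\mu(Z))\mid\mathcal G_N]$ as in (A.1). By (B.5) and (B.6), $b_N$ is tight. For an arbitrary sequence $\epsilon_N\to0$, apply Lemma B.3 with $\psi=1$ to each component of $\epsilon_Nh_N$. It gives $\epsilon_N\rho_N\to0$ in probability, where $\rho_N$ is formed from $h_N$. Hence $\rho_N$ is tight. By Lemma A.3 and (B.2), so are

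$$H_N(s)=h_N(\mu(Z)+s/N),\qquad\bar H_N(s)=h_N(\mu(\bar Z)+s/N).$$

Pass to a joint limit in law $(Z,U,H,\bar H,b)$ of $(Z,U_N,H_N,\bar H_N,b_N)$. By (B.2) and Lemma B.1,

$$H=\bar H(\cdot+d(Z)\cdot U),\qquad b=T_{d(Z)}\bar H(0).$$

The pair $(\bar Z,\bar H_N)$ is $\mathcal G_N$-measurable, and the events $\{Z\in K\}$ and $\{\bar Z\in K\}$ differ by a set of vanishing probability. So Lemma B.1 also shows that $U$ is independent of $(Z,\bar H)$.

Replacing $Z$ by $Z^{(\ell)}$ changes the law of $(Z,\bar H_N)$ by $o(1)$, and it shifts $\bar H_N$ by $d(Z)\cdot\ell+o(1)$. Given $Z$, the law of $\bar H$ is thus invariant under all shifts $d(Z)\cdot\ell$. In case (C1) these shifts are dense, so $\bar H$ is stationary. In case (C2), $\bar H$ is affine, and invariance under arbitrarily large shifts forces its slope to vanish. It is again stationary.

Consequently $H$ and $\bar H$ have the same conditional law given $Z$. As in (B.3), the conditional law of $H$ depends only on $u=\mu(Z)$. Denote expectation under this stationary law by $\mathsf E_u$.

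By (B.5), (B.6) and Fatou's lemma, $\mathbb E_K\|b-\nabla\mu(Z)\|_Z^2\le L$. Hence, for almost every $z$, the variable $T_{d(z)}H(0)$ is $\mathsf E_{\mu(z)}$-integrable with mean $\mathbb E_K[b\mid Z=z]$. Take two such points on the same level $u$, with vectors $d$ and $d'$. Stationarity and Fubini's theorem give

$$\mathsf E_uT_dH(0)=\mathsf E_uT_{d'}T_dH(0)=\mathsf E_uT_dT_{d'}H(0)=\mathsf E_uT_{d'}H(0).$$

So $\mathbb E_K[b\mid Z]=B(\mu(Z))$ for some $B$. Jensen's inequality yields $L\ge\mathbb E_K\|B(\mu(Z))-\nabla\mu(Z)\|_Z^2$.

*The remaining assertions.* The infimum is attained at

$$B_j(u)=\frac{\int\partial_j\mu(z)\,\lambda(z_j)^{-2}\,\nu_u(dz)}{\int\lambda(z_j)^{-2}\,\nu_u(dz)}.$$

This is nonzero if $\mu$ is strictly monotone in lag $j$ on $K$, which gives the strict gain.

If the infimum is zero, then $\nabla\mu$ is constant on almost every $L_u$. These level sets have a constant normal and so contain open pieces of hyperplanes. By Lemma B.2(a), $\mu$ is single-index. Moreover, $g'$ takes the same value at all preimages in $I$ of almost every level, which is impossible unless $g$ is monotone on $I$. Conversely, for monotone $g$ take $B(u)=g'(g^{-1}(u))\,\xi$. $\square$

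**Proof of Theorem 3.4.** Now $\mathbb P[Y_t^2>a\mid\text{past}]=2-2\Phi(\sqrt{a/u})$ with $u=\mu(Z)$. This function replaces $\Phi((u-a)/\sigma)$ in (A.1). Then (A.2) holds with

$$w(u)=(2\pi)^{-1/2}u^{-3/2},\qquad r(a)=\sqrt a,\qquad\eta(u)=-1/(2u).$$

Appendix A used only the following properties, which remain true. The functions $w$ and $\eta$ are holomorphic near $\mu(K)$, with $w\ne0$ and $\eta'\neq0$ there. The function $r$ is bounded below on $[1,2]$, and $\max_xr(a_x)=\exp(o(N))$. Outside a fixed neighbourhood of $\mu(K)$, we continue $h_N$ linearly so that $F_N$ is defined on $\mathbb R$.

The conditional density of $Y_t^2$ at $y>0$ is positive, continuous and at most $C/y$. This suffices for Lemma B.1 and for the description of $\nu_u$. The proofs of Theorems 3.1–3.3 use nothing else about the model. $\square$

**Proof of Proposition 4.1.** Suppose that the matrix with entries $\mathbb P[X_{t-1}=x',X_t=x]$ is nonsingular. Then the $P_{t,x}$ span all functions of $X_{t-1}$. So (1.1) contains every function that is affine on each cell, and $R_N^{AR}=O(N^{-4})$. It remains to show that, for each $N$, the determinant vanishes for only countably many $\tau$.

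The transition operator of $\{Y_t\}$ on bounded functions depends analytically on $\tau$ in operator norm. Since $\mu_\tau$ is bounded, Doeblin's condition holds, and 1 is an isolated simple eigenvalue. The stationary law is therefore analytic in $\tau$ (Kato, 1966, chapter VII), and so is the determinant. It suffices to show that the determinant is nonzero at $\tau=0$.

Let $\theta$ be a null vector at $\tau=0$, and let $h$ be as in (A.1). Then $h(\tanh Y_{t-1})$ has conditional mean zero on each cell, so $h\circ\tanh$ vanishes at an interior point of each cell. Thus $h$ has $N$ distinct real zeros, and $f$ in (A.2) has $N-1$. A nontrivial sum of $N-1$ real exponentials has at most $N-2$ real zeros. Hence $f\equiv0$, so $\theta$ is constant and therefore zero. $\square$
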